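# On the transfer of stability properties from Sobolev norm to uniform norm for time-delay systems without smoothing effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** For globally Lipschitz retarded equations, a stability estimate involving the $H^1$ norm of the initial condition can be converted into one involving its uniform norm, because solutions gain a derivative. We ask what happens when they do not. For globally Lipschitz continuous-time difference equations with finitely many constant delays, the answer is arithmetic. Stability and uniform asymptotic stability transfer for all such equations if and only if the delays are commensurate. Exponential stability transfers for all such equations if and only if the delays do not have exponentially small nonzero integer combinations at every large scale. This condition holds for any two delays and for almost all delays, but fails on a dense set as soon as there are three. For globally Lipschitz neutral equations in Hale's form, the transfer can fail with a single delay. For global exponential stability it is restored, for any finite set of constant neutral delays, if the estimate bounds the $H^1$ norm of the state and the right-hand side is continuous under bounded pointwise convergence.

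## I. Introduction

Lossless transmission lines and networks of transport equations lead to difference equations in continuous time and to differential equations of neutral type [7], [2]. A standard tool for neutral systems is a Lyapunov–Krasovskii functional containing the derivative of the state [11], [6]. It bounds $\|x(t)\|$ in terms of the norm of the initial condition in the Sobolev space $W=H^1$. Such a bound says little about perturbations that are small but oscillate quickly.

For retarded equations, Lhachemi and Shorten [12] proved that the $W$-norm can be replaced by the uniform norm. Their theorem covers stability, uniform asymptotic stability and exponential stability, and is global for globally Lipschitz systems. Its proof uses the fact that every solution enters $W$ after one delay interval. Relations between stability in Sobolev, Hölder and uniform norms were later obtained for retarded systems that are Lipschitz on bounded sets [8]; see [13] for what can go wrong globally in that class.

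Difference and neutral equations have no such smoothing effect. The purpose of this note is to decide whether the theorem of [12] holds for them nevertheless. We consider globally Lipschitz systems whose difference part has finitely many constant delays. For difference equations, Theorem 3.2 determines, for each of the three stability properties, exactly which delays make the transfer valid for all equations. For neutral equations, Theorem 3.7 gives a transfer of global exponential stability from a stronger $W$-estimate, under a continuity condition on the right-hand side but with no stability assumption on the difference operator. Theorem 3.9 shows that the usual $W$-estimate is not enough.

The closest earlier results concern linear equations or varying delays. Stability criteria for linear difference equations in various state spaces are given in [2], [1]. The choice of norm is known to matter for time-dependent delays [14], and for quasilinear hyperbolic systems, whose delays depend on the state [4]. Converse Lyapunov theorems for nonlinear neutral systems exist in uniform norm [15] and in Sobolev spaces [5]. Finally, rational independence of the delays plays a classical role in the Hale–Silkowski criterion [7, Chap. 9]. The condition found here is of a different kind, since it distinguishes between rationally independent delay vectors. The exceptional vectors are singular in the sense of Khintchine [10].

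Section II sets up the problem and gives an example. Section III contains the results and their proofs, and Section IV concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $u^+=\max(u,0)$, $\mathbb N=\{0,1,\dots\}$, and $|k|=\sum_i|k_i|$ for $k\in\mathbb Z^m$. The unit vectors of $\mathbb Z^m$ are $\mathbf e_i$. The space $\mathcal C=\mathcal C^0([-h_M,0];\mathbb R^n)$ carries the uniform norm $\|\cdot\|_\infty$. Its subspace $W$ of absolutely continuous functions with square integrable derivative carries the norm
$$\|\phi\|_W=\Big(\|\phi(0)\|^2+\int_{-h_M}^0\|\dot\phi(s)\|^2\,ds\Big)^{1/2}.$$
As usual, $x_t=x(t+\cdot)|_{[-h_M,0]}$, and $\mathcal K$, $\mathcal{KL}$ are the classes of comparison functions. The letter $C$ denotes positive constants that depend on the system only.

## II. Context and motivating example

### A. Definitions

Let $h=(h_1,\dots,h_m)$ with $0<h_1<\dots<h_m=h_M$. Let $A\subset\mathbb R^r$, and let $\mathcal H\subset\mathcal C^0(\mathbb R_+;A)$ be forward invariant, that is, $\zeta(\tau+\cdot)\in\mathcal H$ for all $\zeta\in\mathcal H$ and $\tau\ge0$. For $\zeta\in\mathcal H$ and $t\geq 0$, we study the difference equation
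$$x(t)=g\big(\zeta(t),x(t-h_1),\dots,x(t-h_m)\big) \tag{1}$$
and the neutral equation in Hale's form
$$\frac{d}{dt}\Big[x(t)-g\big(x(t-h_1),\dots,x(t-h_m)\big)\Big]=f(\zeta(t),x_t). \tag{2}$$

Throughout, $g$ and $f$ are continuous, vanish at the zero state, and are globally Lipschitz in the state, uniformly in the value of $\zeta$. We denote a Lipschitz constant by $L$. For (1), initial conditions are always required to be *compatible* with $\zeta$, meaning that (1) holds at $t=0$.

Both equations have unique continuous solutions on $[-h_M,\infty)$. The method of steps and Grönwall's inequality give constants $L_T$ such that two solutions with the same $\zeta$ satisfy
$$\sup_{[-h_M,T]}\|x-\tilde x\|\le L_T\|x_0-\tilde x_0\|_\infty. \tag{3}$$

The space $W$ is invariant under (2). It is also invariant under (1) when $g$ does not depend on $\zeta$. In that case $\|\dot x(t)\|\le L\sum_i\|\dot x(t-h_i)\|$ almost everywhere, and hence
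$$\|x(s)-x(s')\|\le C_g\sqrt{|s-s'|}\,\|x_0\|_W,\qquad s,s'\in[0,2h_M], \tag{4}$$
for some constant $C_g$.

We use the stability notions of [12].

**Definition 2.1.** Let $X$ be $\mathcal C$ or $W$. The following estimates are required for some $R>0$, all $\zeta\in\mathcal H$, all $x_0\in X$ with $\|x_0\|_X<R$, and all $t\ge0$. The system is

- *$(X,\mathcal H)$-stable* if $\|x(t)\|\le\alpha(\|x_0\|_X)$ for some $\alpha\in\mathcal K$;
- *$(X,\mathcal H)$-locally uniformly asymptotically stable* if $\|x(t)\|\le\beta(\|x_0\|_X,t)$ for some $\beta\in\mathcal{KL}$;
- *$(X,\mathcal H)$-locally exponentially stable* if one can take $\beta(s,t)=C_0e^{-\kappa t}s$ with $\kappa>0$.

We say *globally* when $R=\infty$, and omit $\mathcal H$ for autonomous systems.

Since $\|\phi\|_\infty\le(1+\sqrt{h_M})\|\phi\|_W$, each $\mathcal C$-property implies the corresponding $W$-property. Only the converse is in question.

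### B. Motivating example

Let $\operatorname{med}$ denote the median of three numbers, and consider
$$x(t)=\operatorname{med}\big(x(t-1),\,-x(t-\sqrt2),\,0\big). \tag{5}$$
If $x(t)>0$, then $x(t-1)\ge x(t)$ and $x(t-\sqrt2)\le-x(t)$. Going backward, we find that $(-1)^jx(t-i-j\sqrt2)\ge x(t)$.

For large $t$, two of these points with opposite parities of $j$ lie very close together in $[0,2h_M]$. By (4), $|x(t)|$ is then a small multiple of $\|x_0\|_W$. On the other hand, a continuous function of uniform norm one can take any prescribed signs on a finite set. So (5) is uniformly asymptotically stable in $W$ but not in $\mathcal C$. Section III-B proves a stronger statement in detail.

The relevant quantity is therefore the distance between the finitely many points on which $x(t)$ depends.

## III. Main results

### A. Delays for which the stability properties of difference equations transfer

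**Definition 3.1.** For $T\ge1$, set
$$\delta(T)=\min\{|k\cdot h| : k\in\mathbb Z^m,\ |k|\le T,\ k\cdot h\ne0\},\qquad \sigma(h)=\liminf_{T\to\infty}\frac1T\ln\frac1{\delta(T)}. \tag{6}$$
A stability property *transfers at $h$* if every equation (1) with delays $h$, in any dimension, that has the $(W,\mathcal H)$-property also has the $(\mathcal C,\mathcal H)$-property.

Thus $\sigma(h)>0$ means that $\delta(T)$ is exponentially small for *all* large $T$. The delays are *commensurate* if all their ratios are rational.

**Theorem 3.2.** *Under the assumptions of Section II-A:*

1. *Stability transfers at $h$ if and only if the delays are commensurate.*
2. *Local uniform asymptotic stability transfers at $h$ if and only if the delays are commensurate.*
3. *Local exponential stability transfers at $h$ if and only if $\sigma(h)=0$.*

*Items 2 and 3 also hold for the global properties. Moreover:*

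- *If the delays are not commensurate, some autonomous scalar equation (1) is $W$-globally uniformly asymptotically stable but not $\mathcal C$-stable.*
- *If $\sigma(h)>0$, some autonomous planar equation (1) is $W$-globally exponentially stable but not $\mathcal C$-stable.*

We prove sufficiency here. The two counterexamples, which give all the necessity statements, are constructed in Sections III-B and III-C.

For an integer $N\ge1$, define the finite sets
$$P_N=\{Nh_M-k\cdot h:k\in\mathbb N^m\}\cap[-h_M,\infty),\qquad S_N=P_N\cap[-h_M,0],$$
and put $K_N=1+2\sqrt{h_M}/\delta(4Nh_M/h_1)$.

**Lemma 3.3.** *Let $X:P_N\to\mathbb R^n$ satisfy (1) at every nonnegative point of $P_N$. Let $\psi$ be the piecewise affine interpolant of $X|_{S_N}$. Then $\psi$ is compatible with $\zeta$, its solution equals $X$ on $P_N$, and*
$$\|\psi\|_\infty=\max_{S_N}\|X\|,\qquad\|\psi\|_W\le K_N\|\psi\|_\infty.$$

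**Proof.** The set $S_N$ contains $0,-h_1,\dots,-h_m$, so $\psi$ is defined on $[-h_M,0]$ and is compatible. If $s\in P_N$ and $s\ge0$, then $s-h_i\in P_N$ for all $i$. Induction over $P_N$ in increasing order shows that the solution equals $X$ there.

Each $k$ occurring in $P_N$ has $|k|\le2Nh_M/h_1$. Distinct points of $S_N$ are therefore at least $\delta(4Nh_M/h_1)$ apart, which gives the required bound on the slopes of $\psi$. ∎

**Lemma 3.4.** *Let $x:[-h_M,\infty)\to\mathbb R^n$ be continuous, let $0<T'\le T$, and put*
$$B=\sup_{[-h_M,T]}\|x\|,\qquad M(t)=\sup_{[t-T-h_M,\,t-T']}\|x\|.$$
*Suppose that $\|x(t)\|\le M(t)/2$ whenever $t\ge T$ and $M(t)\le B$. Then $\|x(t)\|\le2B\,2^{-t/(T+h_M)}$ for all $t\geq0$.*

**Proof.** Steps of length $T'$ show that $\|x\|\le B$ everywhere. Induction on $j$ then gives $\|x(t)\|\le2^{-j}B$ for $t\ge j(T+h_M)$. ∎

**Proof of sufficiency in Theorem 3.2.** Assume a $W$-estimate with function $\beta$ and radius $R$. For item 1, read $\beta(s,t)=\alpha(s)$. Let $x$ be any continuous solution and let $\tau\ge0$. We apply Lemma 3.3 to $X=x(\tau+\cdot)$ and to the signal $\zeta(\tau+\cdot)\in\mathcal H$. This gives
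$$\|x(\tau+Nh_M)\|\le\beta(K_N\|x_\tau\|_\infty,Nh_M)\quad\text{if }K_N\|x_\tau\|_\infty<R. \tag{7}$$

If the delays are commensurate, $\delta$ is bounded away from zero, so $K=\sup_NK_N$ is finite. Taking $\tau\in[0,h_M)$ and using (3), we obtain
$$\|x(t)\|\le\beta(KL_{h_M}\|x_0\|_\infty,\,t-h_M),\qquad t\ge h_M,$$
whenever $KL_{h_M}\|x_0\|_\infty<R$. Together with (3) on $[0,h_M]$, this proves sufficiency in items 1 and 2, including the global case.

Now let $\sigma(h)=0$ and $\beta(s,t)=C_0e^{-\kappa t}s$. Since $\delta$ is nonincreasing, $\liminf_N N^{-1}\ln K_N=0$. We can therefore fix one $N$ with $C_0K_Ne^{-\kappa Nh_M}\le1/2$. Put $T=Nh_M$. If $K_NL_T\|x_0\|_\infty<R$, then (3) and (7) allow us to apply Lemma 3.4 with $T'=T$. Hence
$$\|x(t)\|\le2L_T\,2^{-t/(T+h_M)}\|x_0\|_\infty.$$
This proves sufficiency in item 3, including the global case. ∎

The last argument needs only one favorable $N$, which explains the lower limit in (6). It also leads to a difference between two and three delays. Write $\Gamma=\mathbb Zh_1+\dots+\mathbb Zh_m$.

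**Corollary 3.5.** *Local and global exponential stability transfer at $h$ in each of the following cases:*

- *$\Gamma$ has rank at most two, in particular when $m\le2$;*
- *all ratios $h_i/h_1$ are algebraic;*
- *$h$ lies outside a certain set of Lebesgue measure zero.*

*For every $m\ge3$, both properties fail to transfer on a dense set of delay vectors.*

**Proof.** By Theorem 3.2 it suffices to examine $\sigma(h)$. Rank one is the commensurate case. In rank two, $k\cdot h=b(p+q\alpha)$, where $b>0$ and the irrational number $\alpha$ are fixed, and $p,q$ are integers with $|q|\le C|k|$. Let $q_j$ be the denominators of the convergents of $\alpha$. By their best approximation property [3, Chap. I], $|p+q\alpha|\ge1/(2q_j)$ whenever $(p,q)\ne0$ and $|q|<q_j$. Hence $\delta(q_j/(2C))\ge b/(2q_j)$, and $\sigma(h)=0$.

For algebraic ratios, Liouville's inequality bounds $\delta(T)$ below by a constant times a negative power of $T$. The same is true for almost every $h$. Indeed, within a fixed ball of $\mathbb R^q$, the set where $|l\cdot\vartheta|<|l|^{-q}$ has measure $O(|l|^{-q-1})$. By the Borel–Cantelli lemma, almost every $\vartheta\in\mathbb R^q$ satisfies
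$$\inf_{l\in\mathbb Z^q\setminus\{0\}}|l|^q\,|l\cdot\vartheta|>0. \tag{8}$$

For density we use a lacunary version of Khintchine's singular pairs [10]. Let $a_0=1$, $a_{j+1}=2^{a_j}$, and
$$\alpha_0=\sum_{j\text{ even}}\frac1{a_j},\qquad\alpha_1=\sum_{j\text{ odd}}\frac1{a_j}.$$
Since $a_i$ divides $a_j$ for $i\le j$, the number $a_j\alpha_{j\bmod2}$ exceeds an integer by an amount in $(0,2a_j/a_{j+2}]$.

Take $h_1\in\mathbb Q$, $h_2\in\alpha_0+\mathbb Q$, $h_3\in\alpha_1+\mathbb Q$, and any remaining delays. Such vectors are dense. For each of them there is an integer $D\ge1$ with $D,D\alpha_0,D\alpha_1\in\Gamma$. Consequently, for some $C$ and all $T\in[Ca_j,Ca_{j+1}]$,
$$\delta(T)\le2Da_j2^{-a_{j+1}}\le2D(T/C)\,2^{-T/C}.$$
These intervals cover a half-line, so $\sigma(h)>0$. ∎

For example, $h=(1,\alpha_0,1+\alpha_1)$ is an explicit exceptional vector.

### B. A scalar counterexample for incommensurate delays

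Let $a,b$ be two of the delays with $a/b$ irrational. For $N\ge1$, set
$$\gamma_N=\min\{|ia-jb| : i,j\in\mathbb N,\ j\text{ odd},\ ia\le Nh_M,\ jb\le Nh_M\}.$$
Then $0<\gamma_N\le h_M$. Also $\gamma_N\to0$, because the odd multiples of $b$ are dense modulo $a$. Put $\varepsilon_N=(\gamma_N/h_M)^{1/4}$ and $\nu_N=\lceil(N+1)h_M/a\rceil$.

We add a very slow amplification to (5). For $v>0$, let
$$\omega(v)=\min\big(\{1/2\}\cup\{1/(2\nu_N):2\varepsilon_N\ge v\}\big).$$
This is a minimum over a finite set, so it is positive. Let $F$ be the odd function given for $u\ge0$ by
$$F(u)=u+\min\Big(\int_0^u\omega(v)\,dv,\ \frac{(1-u)^+}2\Big).$$
It is increasing and Lipschitz, with $F(u)>u$ on $(0,1)$ and $F(u)=u$ on $[1,\infty)$. Moreover, $F(u)\le(1+1/(2\nu_N))u$ on $[0,2\varepsilon_N]$. Its iterates therefore satisfy
$$F^{\nu_N}(u)\le2u\quad(0\le u\le\varepsilon_N),\qquad F^{\nu_N}(u)\le\max(1,u)\quad(u\ge0). \tag{9}$$
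The counterexample is
$$x(t)=F\big(\operatorname{med}(x(t-a),-x(t-b),0)\big).$$

*Stability in $W$.* Let $t\in[Nh_M,(N+1)h_M)$ with $N\ge1$ and $x(t)\ne0$. At every point $s=t-ia-jb\ge0$ with $i,j\in\mathbb N$, the number $(-1)^jx(s)$ has the sign of $x(t)$, and $|x(t)|\le F^{i+j}(|x(s)|)$.

Choose $(i,j)$ attaining $\gamma_N$. Let $l\in\mathbb N$ be maximal such that
$$s=t-(l+i)a,\qquad s'=t-la-jb$$
are both nonnegative. Then $s,s'\in[0,2h_M]$, $|s-s'|=\gamma_N$, and $x(s),x(s')$ have opposite signs. With $\rho=C_g\sqrt{h_M}\|x_0\|_W$, inequality (4) gives $|x(s)|\le\varepsilon_N^2\rho$. Since $l+i\le\nu_N$, it follows that $|x(t)|\le F^{\nu_N}(\varepsilon_N^2\rho)$.

Use the first bound in (9) if $\varepsilon_N\rho\le1$, and the second otherwise. In both cases $|x(t)|\le2\varepsilon_N\rho$. Since $\varepsilon_N\to0$ and (3) covers $[0,h_M]$, the equation is $W$-globally uniformly asymptotically stable.

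*Instability in $\mathcal C$.* Let $0<\varepsilon<1$, and let $t>0$ lie outside $\mathbb Za+\mathbb Zb$. The finitely many points $t-ia-jb\in[-h_M,0]$ with $i,j\in\mathbb N$ are distinct, and they differ from $0,-a,-b$. Choose a piecewise affine $x_0$ of uniform norm $\varepsilon$ that equals $(-1)^j\varepsilon$ at these points and vanishes at $0,-a,-b$. It is compatible.

Since $F(\varepsilon)\ge\varepsilon$, we have $(-1)^jx(s)\ge\varepsilon$ at all points $s=t-ia-jb\ge-h_M$. Induction on $k$ improves this to $(-1)^jx(s)\ge F^k(\varepsilon)$ when $s\ge(k-1)h_M$. As $F^k(\varepsilon)\to1$, a large enough $t$ gives $x(t)\ge1/2$, however small $\varepsilon$ is. ∎

### C. A planar counterexample when $\sigma(h)>0$

The idea comes from cellular automata built on aperiodic tilings, which destroy every periodic configuration but sustain some aperiodic ones [9]. Here a small value of $p\cdot h$ forces an initial condition in $W$ to be nearly periodic along the lattice vector $p$. We construct an equation that sustains only a geometric pattern with no such period.

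*Construction.* Fix $\sigma_0>0$ with $\delta(T)\le e^{-\sigma_0T}$ for all large $T$. Put $\lambda=\min(\ln2,\sigma_0h_1/(8h_M))$. There are $\theta\in(0,\lambda]^m$ and $c_0>0$ such that, for $k\in\mathbb Z^m$,
$$k\cdot\theta=0\ \text{ if }k\cdot h=0,\qquad|k\cdot\theta|\ge c_0|k|^{-m}\ \text{ otherwise}. \tag{10}$$
To see this, write $h=Bb$, where the entries of $b\in\mathbb R^q$ form a basis of $\Gamma$ and $B$ is an integer matrix. Then $k\cdot h=0$ if and only if $B^\top k=0$. Take $\theta=B\vartheta$, where $\vartheta$ satisfies (8) and is close to a small positive multiple of $b$.

The state is $x=(z,v)\in\mathbb R^2$. Define
$$w_i(t)=e^{\theta_i}z(t-h_i),\qquad d(t)=\sum_{i=1}^m\big(|w_i(t)-w_1(t)|+|v(t-h_i)|\big).$$
The equation is
$$x(t)=\chi(w_1(t),d(t))\,\big(w_1(t),\,8d(t)\big), \tag{11}$$
where $\chi(w,d)=\min(1,(2-4d/w)^+)$ for $w>0$, and $\chi(w,d)=0$ for $w\le0$. On $\mathbb R\times\mathbb R_+$, the map $(w,d)\mapsto\chi(w,d)(w,8d)$ is continuous and piecewise smooth with bounded derivative. Hence (11) is globally Lipschitz.

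*Instability in $\mathcal C$.* By (10), the formula $X(Nh_M-k\cdot h)=(e^{-k\cdot\theta},0)$ defines a function on $P_N$. It satisfies (11), with $d=0$. Points of $S_N$ have $|k|\ge N$. Lemma 3.3 therefore gives solutions with
$$\|x_0\|_\infty\le e^{-N\min_i\theta_i},\qquad x(Nh_M)=(1,0).$$

*Stability in $W$.* Let $x_0\in W$. At any time $s\ge0$ with $x(s)\ne0$, we have $w_1(s)>0$ and $\eta(s):=d(s)/w_1(s)<1/2$. It follows that $w_i(s)>w_1(s)/2$, and so $z(s-h_i)>w_1(s)/4>0$ for every $i$. If also $s-h_i\ge0$, then
$$8\eta(s-h_i)=\frac{v(s-h_i)}{z(s-h_i)}\le\frac{4d(s)}{w_1(s)}=4\eta(s).$$

Fix a large $t$ with $x(t)\ne0$. By induction, $\eta(t-k\cdot h)\le2^{-|k|-1}$ for all $k\in\mathbb N^m$ with $k\cdot h\le t$. For $k\ne0$ this gives $\chi=1$, and hence $z=w_1$, at time $t-k\cdot h$. Setting $\ell(k)=\ln z(t-k\cdot h)+k\cdot\theta$, we obtain
$$|\ell(k+\mathbf e_i)-\ell(k)|=\Big|\ln\frac{w_i}{w_1}(t-k\cdot h)\Big|\le2^{-|k|},\qquad k\ne0,\quad k\cdot h\le t. \tag{12}$$
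We also have $\|x(t)\|\le5w_1(t)=5e^{\ell(\mathbf e_1)}$.

Let $T=t/(2h_M)$, and choose $p\in\mathbb Z^m$ with $|p|\le T$ and $|p\cdot h|=\delta(T)$. Write $p=p^+-p^-$ in terms of its positive and negative parts. Let $N$ be the largest integer for which both times
$$s_\pm=t-k^\pm\cdot h,\qquad k^\pm=N\mathbf e_1+p^\pm,$$
are nonnegative. Then $N\ge t/(2h_1)-1$, $s_\pm\in[0,2h_M]$, and $|s_+-s_-|=\delta(T)$.

Summing (12) along increasing lattice paths gives
$$\ell(k^\pm)\ge\ell(\mathbf e_1)-1,\qquad|\ell(k^\pm)-\ell(N\mathbf e_1)|\le2^{1-N}.$$
Since $k^\pm\cdot\theta\le\lambda t/h_1$, the first inequality yields
$$z(s_\pm)\ge\frac1{5e}\,e^{-\lambda t/h_1}\|x(t)\|.$$
The second inequality and (10) yield
$$|\ln z(s_+)-\ln z(s_-)|\ge|p\cdot\theta|-2^{2-N}\ge\frac{c_0}2T^{-m},$$
provided $t$ exceeds a threshold $t_*$ that does not depend on the solution. By the mean value theorem and (4),
$$\frac{c_0}{10e}\,T^{-m}e^{-\lambda t/h_1}\|x(t)\|\le|z(s_+)-z(s_-)|\le C_g\,e^{-\sigma_0t/(4h_M)}\|x_0\|_W.$$
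The choice of $\lambda$ now gives
$$\|x(t)\|\le Ct^me^{-\sigma_0t/(8h_M)}\|x_0\|_W,\qquad t\ge t_*.$$
Together with (3) on $[0,t_*]$, this is $W$-global exponential stability. The proof of Theorem 3.2 is complete. ∎

**Remark 3.6.** In both counterexamples, instability is meant in the sense of Lyapunov and is exhibited by piecewise affine initial conditions. The obstruction is thus the norm in which the initial condition is measured, and it persists if one admits only initial conditions in $W$.

### D. Nonlinear neutral equations

For (2), $x(t)$ depends on the whole initial function, so Lemma 3.3 does not apply. We say that $f$ has *property (P)* if $f(\xi,\phi_j)\to f(\xi,\phi)$ whenever $\xi\in A$ and a bounded sequence $\phi_j\in\mathcal C$ converges pointwise to $\phi\in\mathcal C$. This holds when $f$ is a continuous function of finitely many point delays, which may depend on $\xi$, and of distributed delays with integrable kernels.

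**Theorem 3.7.** *Under the assumptions of Section II-A, let $f$ have property (P). Suppose that there are $C_0,\kappa>0$ such that the solutions of (2) satisfy*
$$\|x_t\|_W\le C_0e^{-\kappa t}\|x_0\|_W \tag{13}$$
*for all $x_0\in W$, $\zeta\in\mathcal H$ and $t\ge0$. Then (2) is $(\mathcal C,\mathcal H)$-globally exponentially stable.*

**Proof.** By (3) and the density of $W$ in $\mathcal C$, it is enough to prove the estimate for $x_0\in W$. Let $y(t)$ denote the bracket in (2).

*Step 1: the difference equation driven by $y$ forgets its initial condition.* We show that there is $T>0$, depending only on the system, with the following property. If $\tau\ge0$ and a function $\bar x$, not necessarily continuous, satisfies
$$\bar x(t)=y(t)+g\big(\bar x(t-h_1),\dots,\bar x(t-h_m)\big),\qquad t\ge\tau, \tag{14}$$
then
$$\|\bar x(\tau+T)-x(\tau+T)\|\le\tfrac12\sup_{[\tau-h_M,\tau)}\|\bar x-x\|. \tag{15}$$

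By forward invariance we may take $\tau=0$. For $T>0$, let
$$P=\{T-k\cdot h:k\in\mathbb N^m\}\cap[-h_M,\infty),\qquad S=P\cap[-h_M,0).$$
With $\Lambda(u)=(1-|u-1|)^+$, we add thin spikes to $x_0$:
$$\phi_\varepsilon=x_0+\sum_{s\in S}\Lambda\Big(\frac{\cdot-s}\varepsilon\Big)\big(\bar x(s)-x(s)\big).$$
For small $\varepsilon$, the spikes have disjoint supports in $[-h_M,0)$, and
$$\|\phi_\varepsilon\|_W\le\|x_0\|_W+\sqrt{2\,\#S/\varepsilon}\,\max_S\|\bar x-x\|.$$
The functions $\phi_\varepsilon$ are uniformly bounded, and at each fixed point they equal $x_0$ for small $\varepsilon$.

Let $x^\varepsilon$ be the solution of (2) starting from $\phi_\varepsilon$, with bracket $y^\varepsilon$. By (3), the $x^\varepsilon$ are uniformly bounded on $[0,T+1]$, so the $y^\varepsilon$ are equi-Lipschitz there. Also $y^\varepsilon(0)=y(0)$ for small $\varepsilon$.

Let $y^*$ be a uniform limit of $y^\varepsilon$ along a sequence $\varepsilon\to0$. By steps, $x^\varepsilon$ converges pointwise to the continuous solution $x^*$ of (14) with input $y^*$ and initial condition $x_0$. Property (P) and dominated convergence give
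$$y^*(t)=y(0)+\int_0^tf(\zeta(s),x_s^*)\,ds.$$
Uniqueness for (2) implies $x^*=x$. By the Arzelà–Ascoli theorem, we conclude that $y^\varepsilon\to y$ uniformly and $x^\varepsilon\to x$ pointwise.

At the tips of the spikes, however, $x^\varepsilon(s+\varepsilon)\to\bar x(s)$ for $s\in S$. By (14) and induction in increasing order, this convergence extends to all $s\in P$, including $s=T$. The Cauchy–Schwarz inequality and (13) give
$$\|x^\varepsilon(T+\varepsilon)-x^\varepsilon(T)\|\le\sqrt\varepsilon\,C_0e^{-\kappa T}\|\phi_\varepsilon\|_W.$$
Letting $\varepsilon\to0$, we obtain
$$\|\bar x(T)-x(T)\|\le C_0e^{-\kappa T}\sqrt{2\,\#S}\,\max_S\|\bar x-x\|.$$
Since $\#S\le(1+(T+h_M)/h_1)^m$, a large enough $T$ gives (15).

*Step 2: the state approaches a bounded subset of $W$.* For an integer $J\ge1$, put
$$t_0=J(T+h_M)+h_M,\qquad M=\sup_{[-h_M,t_0]}\|x\|.$$
For $0<\eta\le h_M$ and $s\le t_0-\eta$, let $\Delta(s)=\|x(s+\eta)-x(s)\|$. Clearly $\Delta\le2M$.

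Let $T\le s\le t_0-\eta$ and $\tau=s-T$. Let $\bar x$ solve (14) and equal $x(\cdot+\eta)$ on $[\tau-h_M,\tau)$. On $[\tau,s]$, the function $x(\cdot+\eta)$ solves (14) with input $y(\cdot+\eta)$, which differs from $y$ by at most $LM\eta$. By steps, $\|\bar x(s)-x(s+\eta)\|\le C_1M\eta$, with $C_1$ independent of $J$, $\eta$ and the solution. Hence (15) gives
$$\Delta(s)\le\tfrac12\sup_{[s-T-h_M,\,s-T]}\Delta+C_1M\eta.$$
Iterating, we get $\Delta(s)\le(2^{1-J}+2C_1\eta)M$ for $t_0-h_M\le s\le t_0-\eta$.

Let $\psi$ be the piecewise affine interpolant of $x_{t_0}$ on the grid of mesh $2^{-J}h_M$. The last estimate yields
$$\|\psi\|_W\le C_2M,\qquad\|x_{t_0}-\psi\|_\infty\le C_22^{-J}M,$$
with $C_2$ independent of $J$ and of the solution.

*Step 3: contraction.* Compare $x(t_0+\cdot)$ with the solution starting from $\psi$ under the signal $\zeta(t_0+\cdot)$. For any $T'>0$,
$$\|x(t_0+T')\|\le C_2\big(C_0e^{-\kappa T'}+L_{T'}2^{-J}\big)M.$$
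Choose first $T'$ and then $J$ so that the right-hand side is at most $M/2$. The same inequality holds for every forward shift of $x$. Lemma 3.4, with $t_0+T'$ in place of $T$, and (3) complete the proof. ∎

**Remark 3.8.** Estimate (13) follows from any Lyapunov–Krasovskii functional that lies between two positive multiples of $\|\phi\|_W^2$ and decays along solutions at a fixed exponential rate. If $g$ is a contraction for the norm $\max_i\|u_i\|$, then (15) is immediate. Steps 2 and 3 then prove the transfer from $(W,\mathcal H)$-global exponential stability alone, without (P).

In general, (13) cannot be weakened to the estimate of Definition 2.1. This is so even if all solutions of the homogeneous difference equation vanish in finite time.

**Theorem 3.9.** *There is an autonomous, globally Lipschitz equation (2) in $\mathbb R^4$, with a single delay, property (P) and $g\circ g=0$, that is $W$-globally exponentially stable but not $\mathcal C$-stable.*

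**Proof.** Let $x=(z,p,a,b)$ and $\operatorname{sat}(z,a)=\operatorname{med}(z,a,-a)$. Put $c=1-|b|/a$ in the sector $\Sigma=\{|b|<a\}$, and $c=0$ outside it. Define
$$d=\min\big(|a|,\ |p|+(a-|z|)^+\big),\qquad y(t)=z(t)-e\operatorname{sat}(z(t-1),a(t-1)).$$
Consider the system
$$\dot y=-y,\qquad\dot p=-p+z,\qquad\dot a=(2c-1)a,\qquad\dot b=(2c-1)b+96\,c\,(|b|+d). \tag{16}$$
It has the form (2) with $g(x)=(e\operatorname{sat}(z,a),0,0,0)$. Thus $g\circ g=0$, and (P) holds because only $x(t)$ and $x(t-1)$ occur.

In $\Sigma$, we have $\|\nabla c\|\le\sqrt2/a$ almost everywhere, and $c$ multiplies Lipschitz functions bounded by a multiple of $a$. These products are continuous and vanish outside $\Sigma$. Hence (16) is globally Lipschitz. It is also positively homogeneous of degree one.

*Instability in $\mathcal C$.* For an integer $j\ge1$, let $\omega_j(t)=\operatorname{sat}(j\sin2\pi jt,1)$. Define
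$$X_j(t)=(e^t\omega_j(t),\,p_j(t),\,e^t,\,0),$$
where $p_j=0$ on $[-1,0]$ and $\dot p_j=-p_j+e^t\omega_j$ afterward. Since $\omega_j$ is bounded, $1/j$-periodic and of mean zero, $p_j\to0$ locally uniformly.

The function $X_j$ satisfies the first three equations of (16). It satisfies the fourth up to an error bounded by $96(|p_j|+e^t(1-|\omega_j|))$, which tends to zero in $L^1_{\rm loc}$. By steps and Grönwall's inequality, the true solution with the same initial condition differs from $X_j$ by $o(1)$ on bounded intervals.

Initial conditions of uniform norm at most $\sqrt2$ therefore produce arbitrarily large states. By homogeneity, (16) is not $\mathcal C$-stable.

*Stability in $W$.* Let $\rho=\|x_0\|_W$. It suffices to show that
$$|a(t)|+|b(t)|\le C\rho e^{-t/2}. \tag{17}$$
Indeed, $|z(t)|\le|y(0)|e^{-t}+e|a(t-1)|$ then gives the same decay for $z$, and hence for $p$.

Outside $\Sigma$, the pair $(a,b)$ obeys $(\dot a,\dot b)=-(a,b)$. By uniqueness in both time directions, it can neither enter nor leave $\Sigma$. So (17) is clear unless $(a,b)$ stays in $\Sigma$ for all $t\ge0$, which we now assume. Then $|\dot a|\le a$, and $r=b/a\in(-1,1)$ satisfies
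$$\dot r=96\,c\,(|r|+d/a)\ge0,\qquad c=1-|r|. \tag{18}$$

Almost everywhere, $|\dot z(t)|\le|\dot y(t)|+e|\dot z(t-1)|+e|\dot a(t-1)|$. The norms $Z_j=\|\dot z\|_{L^2(j,j+1)}$ thus satisfy $Z_j\le eZ_{j-1}+C\rho e^j$. It follows that $\|\dot z\|_{L^2(0,t)}\le C_1\rho e^{2t}$ for some $C_1\ge1$. Fix $t$ and put
$$Q=\rho e^{3t}/a(0)\ge1,\qquad\ell=(8C_1Q)^{-2}.$$

We claim that every interval $I=[s_0,s_0+\ell]\subset[0,t]$ satisfies
$$\int_I\frac da\,ds\ge\frac{\ell^2}{256}. \tag{19}$$
Let $a_0=a(s_0)$, so that $a_0\ge a(0)e^{-t}$. On $I$ we have $a_0/2\le a\le2a_0$, and $z$ varies by at most $\sqrt\ell\,C_1Qa_0=a_0/8$. If $|z|\le a_0/4$ throughout $I$, then $d/a\ge1/2$, and (19) holds.

Otherwise, $z$ has constant sign on $I$ and $|z|\ge a_0/8$. The function $e^{s-s_0}p(s)$ is then monotone, with derivative of modulus at least $a_0/8$. Its modulus is therefore at least $a_0\ell/32$ on a subset of $I$ of measure at least $\ell/2$. On that subset $d/a\ge\ell/128$, which proves (19).

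Let $\varepsilon=\ell^2/32$. If $|r|\le\varepsilon$ on such an interval $I$, then (18) and (19) force $r$ to increase by at least $3\ell^2/16>2\varepsilon$, which is impossible. Since $r$ is monotone, the set of times in $[0,t]$ where $|r|\le\varepsilon$ has measure at most $\ell\le1$. At the remaining times, $c\le\dot r/(96|r|)$. Hence
$$\int_0^tc\,ds\le1+\frac2{96}\ln\frac1\varepsilon\le C+\frac1{12}\ln Q.$$
Finally,
$$a(t)=a(0)\exp\Big(-t+2\int_0^tc\,ds\Big)\le C\,a(0)^{5/6}\rho^{1/6}e^{-t/2}\le C\rho e^{-t/2}.$$
Since $|b|<a$, this proves (17). ∎

## IV. Conclusion

Without a smoothing effect, the derivative of the initial condition cannot always be removed from a stability estimate. For globally Lipschitz difference equations, we determined exactly which constant delays guarantee that it can. For stability and uniform asymptotic stability these are the commensurate delays. For exponential stability they are those with $\sigma(h)=0$, a condition that first becomes restrictive with three delays.

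For globally Lipschitz neutral equations, a single delay already allows failure. Global exponential stability is recovered under property (P) when the estimate controls the $W$-norm of the state. Our counterexamples are Lipschitz but not continuously differentiable. Whether the same arithmetic condition governs global exponential stability for smooth difference equations is left open.
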